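# Forgetting Without Slots: Retention Laws for the K-winner Modern Hopfield Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A memory of fixed size that keeps learning must forget. Bhandarkar and McClelland derived an exponential forgetting curve for the slot-based modern Hopfield network (MHN). They left open the curve of their K-winner MHN, which has graded updates, sparse connections and several winners per pattern. We determine this curve in the limit of large input dimension, for all learning rates and fan-ins in $(0,1)$ and any number of winners. Under explicit conditions on the number of winners, it lies between two power laws, so these networks retain sufficiently old memories better than any slot-based network of fixed size. For the fully connected 1-winner network, we obtain a closed formula at every learning rate. In the slot-based case with polynomially many neurons, this reduces the earlier inverse-logarithmic error to a power of the input dimension.

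## 1 Introduction

A network that learns an unending stream of items must write new items over old ones. How quickly the old ones fade is a basic question for models of synaptic memory [3]. Building on the modern Hopfield network [2], Bhandarkar and McClelland [1] study this question for the *K-winner MHN*, in which each item partially updates the weights of the $K$ neurons that match it best.

Their main theorem concerns the special case in which one neuron, or slot, is completely overwritten by each item. Take $n$ inputs, $m$ hidden neurons, sparsity $s$ and cue level $c$. Theorem 1 of [1] states that retrieval accuracy at age $a$ exceeds baseline by

$$\mathrm{RD}(a)=\Big(1-s-\sqrt{\tfrac{2c}{n}(1-s)\log m}\Big)\Big(1-\frac1m\Big)^{a-1}+O\Big(\frac{\log\log m}{\log m}\Big).\tag{1}$$

What replaces this equation when the slots are removed? Three issues arise.

**1. Graded, distributed memories are never simply present or absent.** Retrieval depends on how often each member of an ensemble has been reused, and on which members were reused together. The decay equation for general K-winner networks is posed as an open problem in [1], and we know of no later solution. Theorem 1 gives it in terms of a Gaussian Markov chain that does not involve $n$.

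**2. Neurons need not be reused at equal rates.** Under-used neurons are familiar in competitive learning [4]. It is also well known that mixing decay rates can produce power laws, as in averaged forgetting curves [5, 8], trap models [6] and cascade synapses [7]. Theorem 2 shows that sparse connectivity alone generates such a mixture. The exponentials fitted to the K-winner network in [1] therefore cannot describe the tail of its limiting curve.

**3. The slot formula itself rests on approximations.** Its derivation treats the stored patterns as independent and the replaced slot as uniformly random, although both are chosen by best match. Theorem 3 removes these assumptions, allows every learning rate, and sharpens the error.

Sections 2 and 3 state these results. The proofs are in the Supplementary Information (SI).

## 2 Sparse, Distributed Networks

### 2.1 Model Design

We use the model of [1], writing $n,m,K,s$ for $n_v,n_h,k_h,s_v$. Throughout, $s\in(0,1/2)$ is fixed, $k=sn$, and $q=1-\epsilon$, where $\epsilon$ is the learning rate. We take $k$, $ck$ and $fn$ to be integers.

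The patterns $x_1,x_2,\dots$ are independent uniform binary vectors of length $n$ with $k$ ones. Neuron $i$ has an independent uniform mask $F_i$ with $fn$ ones. Its initial weights are $W_i=F_i\odot M_i$, where the $M_{ij}$ are independent and uniform on $(0,1)$. At time $t$, the $K$ neurons with the largest scores $W_i\cdot x_t$ win, and each winner is updated by

$$W_i\leftarrow qW_i+\epsilon\,F_i\odot x_t .$$

We write $z(t)\in\{0,1\}^m$ for the indicator of the winners, and identify it with the winning set. All ties are broken uniformly at random.

After $N$ patterns the weights are frozen. A cue for a pattern keeps a random $ck$ of its ones. The cue selects the $K$ highest-scoring neurons, and the output marks the $k$ largest entries of the sum of their weight vectors. *Accuracy* is the fraction of the pattern's ones that are marked. The *raw difference* $\mathrm{RD}_N(a)$ is the expected accuracy for $x_{N+1-a}$ minus that for an independent, untrained pseudo-memory.

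### 2.2 A Limiting Description

**Learning.** Put

$$\kappa=\frac{\epsilon}{2-\epsilon},\qquad \zeta_*=\frac{\kappa(1-s)}{s},\qquad \lambda^2=\frac{\zeta_*}{1-f}.$$

The *Gaussian chain* has state $(b,Q)$, where $b\in\mathbb R^m$ and $Q$ is an $m\times m$ correlation matrix. At each step, draw independent vectors $u\sim\mathcal N(0,I)$ and $v\sim\mathcal N(0,\Sigma(Q))$, where $\Sigma(Q)=(1-f)I+fQ$. Let $z$ mark the $K$ largest entries of $b+u+\lambda v$, and set

$$b_i\leftarrow b_i+\epsilon z_i(u_i-b_i),\qquad Q_{ij}\leftarrow q^{z_i+z_j}Q_{ij}+(1-q^2)z_iz_j.\tag{2}$$

Here $b_i$ represents the total incoming weight of neuron $i$, and $Q$ records shared memories.

**Retrieval.** For a random variable $Y$, let $h_Y$ equal $1$ above a threshold $\theta$ and $0$ below it. Choose $\theta$ and $h_Y(\theta)\in[0,1]$ so that $\mathbb E h_Y(Y)=s$.

Fix a history $z^1,z^2,\dots$ of winning sets, listed by age, in which every neuron occurs infinitely often. Let $R_{ia}=\sum_{a'<a}z_i^{a'}$. With independent $\phi_i\sim\mathrm{Bernoulli}(f)$ and $\xi_a\sim\mathrm{Bernoulli}(s)$, define for each set $S$ of $K$ neurons

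$$Y_S=\sum_{a\ge1}\beta_a\xi_a,\qquad \beta_a=\sum_{i\in S}\phi_i\,\epsilon z_i^aq^{R_{ia}}.$$

Taking $Y=Y_{z^a}$ and averaging only over $\phi$ and $\xi$, set

$$\Gamma_a=\mathbb E[h_Y(Y)\mid\xi_a=1]-s.$$

### 2.3 Results

**Theorem 1.** *Fix $\epsilon,f\in(0,1)$, $c\in(0,1]$ and $1\le K<m$. The Gaussian chain has a stationary distribution, and its stationary winner sequence has a unique law. Let $\mathcal R(a)=\mathbb E\,\Gamma_a$, where the history is the past of this sequence. There are $C,c_0>0$ such that, for every $a\ge1$,*

$$\lim_{n\to\infty}\ \sup_{C\log n\le N\le e^{c_0n}}\big|\mathrm{RD}_N(a)-\mathcal R(a)\big|=0.$$

**Theorem 2.** *In the setting of Theorem 1, if $1-(1-f)^K\le s$, then $\mathcal R\equiv0$. If $1-(1-f)^K>s$ and $m\ge2K$, then for every $\zeta\in(0,\zeta_*)$ there is $C$ such that*

$$C^{-1}a^{-C}\le\mathcal R(a)\le Ca^{-\zeta}\qquad(a\ge1).$$

All the distributed networks simulated in [1] satisfy the second pair of conditions. The slow decay has a simple cause. A sparsely connected neuron occasionally wins a pattern that has few ones on its connections. Its total weight falls, it stops winning, and the memory it has just stored is protected.

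## 3 Fully Connected 1-winner Networks

When $f=1$, every pattern contributes the same total weight, and this protection disappears. Let $Z=\sum_{r\ge0}\epsilon q^r\xi_r$, with independent $\xi_r\sim\mathrm{Bernoulli}(s)$ and $0^0=1$. Define

$$g_r=\mathbb E[h_Z(Z)\mid\xi_r=1]-s,\qquad \mathcal R_1(a)=\sum_{r=0}^{a-1}\binom{a-1}{r}\frac{g_r}{m^r}\Big(1-\frac1m\Big)^{a-1-r}.$$

**Theorem 3.** *Let $f=K=1$ and fix $\epsilon,c\in(0,1]$. Put $\ell=\log(mn)$ if $\epsilon>s$, and $\ell=\log(mnN)$ otherwise. There are $C,\mu>0$, depending only on $\epsilon,s,c$, such that for all $m\ge2$, $a\ge1$ and $N\ge a+Cm^2\ell$,*

$$|\mathrm{RD}_N(a)-\mathcal R_1(a)|\le C(\ell^9/n)^{\mu}.$$

*For $\epsilon=1$ one can take $\mu=1/8$. If $\epsilon\ge1/2$, then $\mathcal R_1(a)=(1-s)(1-1/m)^{a-1}$. If $\epsilon<1/2$, the decay is exponential but strictly slower:*

$$C^{-1}\Big(1-\frac{1-s}{m}\Big)^{a-1}\le\mathcal R_1(a)\le C\Big(1-\frac1{Cm}\Big)^{a-1}.$$

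For $\epsilon=1$ the bound is uniform as $N\to\infty$, the limit taken in [1]. It implies (1) for fixed $c$ whenever $\log m\le n^{1/17}$. For polynomial $m$, its error is $n^{-1/8+o(1)}$.

Equation (1) is stated in [1] for $m$ up to $e^{c_0n}$. Some restriction of that range is necessary: SI C.3 shows that (1) fails at $m=\lceil e^{\sqrt n}\rceil$.

## 4 Discussion

Graded updates and sparse connectivity help old memories in different ways. A learning rate below $1/2$ lowers the exponential rate of forgetting. Sparse connectivity produces a polynomial tail, which eventually exceeds $\mathcal R_1$ for every 1-winner network of fixed size.

These results have limits. Theorems 1 and 2 keep the hidden layer fixed as $n\to\infty$, so they omit the raised baseline seen in finite simulations. Their polynomial tail comes from rare events and may be too small to observe in such simulations. Its exact exponent remains open. Theorem 3 is informative only when $\ell=o(n^{1/9})$. Finally, we do not treat the boundary cases $f=1<K$ and $f<1=\epsilon$, neither of which is simulated in [1].

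## References

[1] S. Bhandarkar and J. L. McClelland. Neural computation without slots: Steps towards biologically plausible memory and attention in natural and artificial intelligence. arXiv:2511.04593, 2025.

[2] D. Krotov and J. J. Hopfield. Large associative memory problem in neurobiology and machine learning. *ICLR*, 2021.

[3] D. J. Amit and S. Fusi. Learning in neural networks with material synapses. *Neural Computation* 6, 1994.

[4] D. E. Rumelhart and D. Zipser. Feature discovery by competitive learning. *Cognitive Science* 9, 1985.

[5] R. B. Anderson and R. D. Tweney. Artifactual power curves in forgetting. *Memory & Cognition* 25, 1997.

[6] J.-P. Bouchaud. Weak ergodicity breaking and aging in disordered systems. *J. Physique I* 2, 1992.

[7] S. Fusi, P. J. Drew and L. F. Abbott. Cascade models of synaptically stored memories. *Neuron* 45, 2005.

[8] S. Ray Barman et al. The price of meaning: Why every semantic memory system forgets. arXiv:2603.27116, 2026.

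# Supplementary Information (SI)

## A Preliminaries

### A.1 Notation and Standard Facts

Constants may change between occurrences and depend only on the fixed parameters. Put $\sigma^2=s(1-s)$, $\bar y=(y-s\mathbf 1)/\sigma$ and $\langle y,y'\rangle=y\cdot y'/n$. Gram matrices refer to this inner product. For a pattern $x$, the vector $\bar x$ has zero sum, so centring a vector does not change its product with $\bar x$.

Let $N_i(t)$ count the wins of neuron $i$ up to time $t$. We write $W_i=F_i\odot(s\mathbf 1+\sigma w_i)$, where $w_i$ starts at $\bar M_i$ and becomes $qw_i+\epsilon\bar x_t$ at each win. Thus $w_i$ is a convex combination of $\bar M_i$, with coefficient $q^{N_i}$, and the standardized patterns that neuron $i$ has won.

We use three standard facts.

* **Hoeffding's inequality** [S1]. A sum of $j$ samples from $[-1,1]$, drawn independently or without replacement, deviates from its mean by more than $y\sqrt j$ with probability at most $2e^{-y^2/2}$.
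* **Hypergeometric tails.** A hypergeometric variable is distributed as a sum of independent Bernoulli variables [S2]. If its variance is $V$, Bernstein's inequality bounds the probability of a deviation larger than $y$ by $2\exp(-y^2/(2V+2y/3))$.
* **The Gärtner–Ellis lower bound** [S3]. Suppose $y_n\to\infty$ and $y_n^{-2}\log\mathbb E e^{y_n\theta\cdot X_n}\to\frac12\theta^T\Sigma\theta$ for all $\theta$, with $\Sigma$ positive definite. Then $\liminf y_n^{-2}\log P(X_n/y_n\in O)\ge-\frac12\xi^T\Sigma^{-1}\xi$ for every open $O$ and $\xi\in O$.

### A.2 Stability of Retrieval

**Lemma 4.** *Let $\epsilon<1$, $f\in(0,1]$ and $Y=Y_S$. There are $C,\nu>0$, independent of $S$ and of the history, with the following properties.*

*(i) Every interval $I$ satisfies $P(Y\in I,\,Y>0)\le C|I|^\nu$.*

*(ii) Let $\xi,\hat\xi$ be random bits and let $\hat Y\ge0$. Suppose that, outside an event of probability $\delta$, we have $\xi=\hat\xi$, $|Y-\hat Y|\le\eta$, and $Y=0\Leftrightarrow\hat Y=0$. Then*

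$$\big|\mathbb E[h_Y(Y)\xi]-\mathbb E[h_{\hat Y}(\hat Y)\hat\xi]\big|\le C(\delta+\eta^\nu).$$

*Proof.* (i) Condition on a value of $\phi$ that does not vanish on $S$. The tails $T_a=\sum_{a'\ge a}\beta_{a'}=\sum_{i\in S}\phi_iq^{R_{ia}}$ satisfy $T_1\ge1$, $T_{a+1}\ge qT_a$ and $T_a\to0$. For $0<y\le1$, some $T_a$ therefore lies in $[qy,y]$. One neuron contributes at least $qy/K$ to it. Its first occurrence at an age $a'\ge a$ gives $\beta_{a'}\in[\epsilon qy/K,y]$.

With $\omega=\epsilon q/(3K)$, we can thus choose a coefficient in $[3\omega^{j+1},\omega^j]$ for each $0\le j<J$. Each is at most a third of the previous one, so their subset sums are more than $\omega^J$ apart. Conditioning on all other bits shows that an interval of length $\omega^J$ has probability at most $(1-s)^J$. This proves (i).

(ii) Attach the same independent uniform tie-breaker $U$ to $Y$ and $\hat Y$. Let $V$ be the conditional probability that an independent copy $(Y',U')$ exceeds $(Y,U)$ lexicographically, and define $\hat V$ likewise. Then $V$ is uniform on $[0,1]$ and $\mathbb E[h_Y(Y)\xi]=\mathbb E[\mathbf 1_{V\le s}\,\xi]$. The same holds with hats.

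If both copies avoid the exceptional event, the two orderings can disagree only when $Y'>0$ and $|Y'-Y|\le2\eta$. By (i), $|V-\hat V|\le\delta+C\eta^\nu$ outside the exceptional event. Uniformity of $V$ finishes the proof. ∎

To apply the lemma to the network, choose a visible coordinate uniformly at random. Let $\hat Y$ be the summed weight of the selected neurons there, and let $\hat\xi$ be the target's bit. The accuracy, averaged over output ties, is then $\mathbb E[h_{\hat Y}(\hat Y)\hat\xi]/s$.

We may also form $\hat Y$ from $Y$ by resampling the target's bit. Together with monotonicity of $h_Y$, this gives

$$0\le\Gamma_a\le Cq^{\nu\min_iR_{ia}},\qquad 0\le g_r\le Cq^{\nu r}.\tag{S1}$$

### A.3 Scores of a Fresh Pattern

Let $x'$ have independent $\mathrm{Bernoulli}(s)$ entries, and put $\Delta=\mathbf 1\cdot x'-k$. Switching off $\Delta$ random ones, or switching on $-\Delta$ random zeros, produces a uniform pattern $x$. For zero-sum $w\in[-1,1]^n$, the conditional mean of $w\cdot(x-x')$ has magnitude at most $|\Delta||w\cdot x'|/k$. Hence, given $x'$, with probability at least $1-2e^{-y^2/2}$,

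$$|w\cdot(x-x')|\le|\Delta||w\cdot x'|/k+y\sqrt{|\Delta|}.\tag{S2}$$

**Lemma 5.** *Fix $d$ and $B$. Let $w_1,\dots,w_d\in[-B,B]^n$ have zero sum, and put $X_i=n^{-1/2}w_i\cdot\bar x$.*

*(i) If the Gram matrix converges to $\Sigma$, then $X\Rightarrow\mathcal N(0,\Sigma)$.*

*(ii) Let $\gamma\tau^2>1$. There are $p,\delta_0>0$ such that, for all large $n$ and whenever the Gram matrix is at least $\tau^2I$,*

$$P(X_i-X_j>y\text{ for all }j\ne i)\ge pe^{-\gamma y^2/2}\qquad(0\le y\le\delta_0\sqrt n).$$

*Proof.* Define $X'$ using $x'$, and put $X_0'=\Delta/(\sigma\sqrt n)$. The vector $(X_0',X')$ is a sum of independent centred terms of size $O(n^{-1/2})$. Its covariance tends to $1\oplus\Sigma$. The central limit theorem and (S2) give (i).

If (ii) fails, there are examples with $n\to\infty$ and $y_n=o(\sqrt n)$ whose probabilities are $o(e^{-\gamma y_n^2/2})$. Pass to a subsequence on which the Gram matrices converge. Part (i) forces $y_n\to\infty$.

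Expanding the logarithmic moment generating function to second order leaves an error $O(y_n^3/\sqrt n)=o(y_n^2)$, so the Gärtner–Ellis bound applies. Choose $\chi>0$ with $(1+\chi)^2<\gamma\tau^2$. For large $n$, the vector $(X_0',X')/y_n$ lies within $\chi/4$ of $(0,(1+\chi)e_i)$ with probability at least $e^{-\gamma y_n^2/2}$. On this event, (S2) gives $|X-X'|=o(y_n)$ with conditional probability at least $1/2$. This is a contradiction. ∎

## B The K-winner MHN

Theorem 1 follows from three propositions. The first shows that every neuron keeps being reused. The second shows that the Gaussian chain forgets its starting point. The third compares the network with that chain.

Fix $\zeta\in(0,\zeta_*)$, and choose constants with

$$1+\zeta<A<1/\gamma<\tau^2<1+\zeta_*,\qquad 0<\rho<1-\gamma A.$$

Put $y_T=\sqrt{2A\log T}$.

### B.1 Reuse of Neurons

**Proposition 6.** *Let $b(t),u(t),z(t)$, for $t\le t^*$, be adapted to $(\mathcal F_t)$ and obey the update for $b$ in (2). Let $G_t\in\mathcal F_t$ be decreasing events. Assume that, for some $B,p>0$ and $D\ge2$:*

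*(a) $\mathbb E[|u_i(t)|\mid\mathcal F_{t-1}]\le B$, and $P(|u_i(t)|>y_T)\le BT^{-1-\zeta}$ for $2\le T\le2t^*$;*

*(b) on $G_t$, $\ P(z_i(t+1)=1\mid\mathcal F_t)\ge p\exp\big(-\frac\gamma2(\max_jb_j(t)-b_i(t))^2\big)$;*

*(c) on $G_0$, $\ -B\le b_i(0)\le D$.*

*There is $C$, independent of $D$ and $t^*$, such that the following holds when $t^*\ge C\log D$. First, $\mathbb E[\sum_ib_i(t^*)_+;G_{t^*}]\le C$. Second, let $C\le T\le t^*/2$. On $G_{t^*}$, outside an event of probability $CT^{-\zeta}$, every neuron wins at least $T^\rho$ times in $(t^*-T,t^*]$ and has $b_i(t^*)\ge-y_T-1$.*

*Proof.* Let $U_t=\sum_ib_i(t)_+$. On $G_t$, a neuron with the largest $b_i$ wins with probability at least $p$. Therefore

$$\mathbb E[U_{t+1}\mid\mathcal F_t]\le(1-\epsilon p/m)U_t+mB.$$

It follows that $\mathbb E[U_t;G_t]\le C$ for $t\ge t^*/2$. Above the level $B'=2m^2B/(\epsilon p)$, the conditional mean contracts by the factor $1-\epsilon p/(2m)$. So, for $t^*/2\le t\le t^*-l$,

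$$P(U>B'\text{ throughout }[t,t+l];\ G_{t^*})\le Ce^{-l/C}.\tag{S3}$$

For the lower bound on $b$, we work through successively shorter windows. Let $T_j=2^jT$, and let $J$ be largest with $T_J\le t^*/2$. By (a), outside an event of probability $CT^{-\zeta}$,

$$|u_i(t)|\le y_{T_j}\quad\text{for all }i,\ 0\le j\le J+2,\ t\in(t^*-T_j,t^*]\cap[1,t^*].$$

Work on this event and on $G_{t^*}$. Let $H_j$ be the statement $\min_ib_i(t^*-T_j)\ge-y_{T_j}-1$. Updates are convex combinations, $T_{J+2}>t^*$, and $y_{4T}-y_T\to0$. Hence $H_J$ holds for large $T$. Also, the bound in $H_j$ persists until time $t^*$.

Suppose $H_j$ holds, and consider the first half of the window of length $T_j$. Call a time $t$ *favourable* if $G_t$ holds and all $b_i(t)\in[-y_{T_j}-1,B']$. Apply (S3) to blocks of length about $\log^2T_j$. Outside an event of probability $CT_j^{-\zeta}$, the half-window contains at least $T_j/(4\log^2T_j)$ favourable times.

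Being favourable is determined by the past. After each favourable time, a given neuron wins with conditional probability at least $T_j^{-\gamma A-o(1)}$. By comparison with a binomial variable, every neuron wins at least $T_j^\rho$ times in the half-window, outside a further event of probability $CT_j^{-\zeta}$.

Each of these wins multiplies the negative part of $b_i+y_{T_j}$ by at most $q$. At the end of the half-window we thus have

$$b_i\ge-y_{T_j}-q^{T_j^\rho}\ge-y_{T_j/2}-1,$$

which is $H_{j-1}$. Summing the failure probabilities over $j=J,\dots,0$ proves the claim. ∎

The Gaussian chain satisfies these hypotheses from any fixed start, with $G_t$ the whole space. To check (b), note that $u+\lambda v$ has covariance between $(1+\zeta_*)I$ and $CI$. Integrating its density over the unit ball around $(y+2)e_i$ gives at least $pe^{-\gamma y^2/2}$.

### B.2 Convergence of the Gaussian Chain

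**Proposition 7.** *The Gaussian chain has a stationary distribution $\pi$. The law of $(z(t+1),z(t+2),\dots)$ converges in total variation to its law under $\pi$, uniformly over compact sets of starting states.*

*Proof.* We use asymptotic coupling, in the spirit of [S4]. The chain is Feller because ties have probability zero. Its laws from a fixed start are tight by Proposition 6. Any weak limit of their time averages is therefore stationary. Write $P_y$ for the law of the winner sequence from state $y$.

*Continuity.* Proposition 6 with $t^*=2T=2^j$, together with the Borel–Cantelli lemma, shows that $\Lambda=\sum_tq^{\min_iN_i(t)}$ is finite $P_y$-almost surely. Couple chains from $y$ and $y'$ by maximally coupling the pair $(u,\,b+u+\lambda v)$ at each step.

While these pairs agree, the winners agree, and the states differ by at most $|y-y'|q^{\min_iN_i(t)}$ in maximum norm. The pairs are Gaussian with uniformly bounded, uniformly nondegenerate covariances. The probability of disagreement at the next step is therefore at most $C$ times this difference. Stopping when the partial sums of $\Lambda$ exceed $L$ gives

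$$\|P_y-P_{y'}\|_{TV}\le P_y(\Lambda>L)+CL|y-y'|.$$

Thus $y\mapsto P_y$ is continuous in total variation.

*Accessibility.* Fix a periodic schedule of winning sets that includes every neuron. One period contracts $Q$ entrywise, so it has a fixed point $Q^*$. From a compact set of states, the probability of following this schedule for a given time with all $|u_i|$ small is bounded below. Hence, for each compact $\mathcal K$ and each neighbourhood $V$ of $y^*=(0,Q^*)$, there are $T$ and $p'>0$ such that the chain moves from any point of $\mathcal K$ into $V$ in exactly $T$ steps with probability at least $p'$.

*Tail events.* Let $E$ be a tail event of the winner sequence. Let $H_t(y)$ be its probability when the chain is started from $y$ at time $t$. By continuity, we may choose $V$ so that $|H_t-H_t(y^*)|\le0.1$ on $V$ for all $t$.

Suppose $P_y(E)>0$ for some $y$. Lévy's zero–one law and tightness give points $y_t$ in a single compact set with $H_t(y_t)\to1$. Since $1-H_t(y_t)\ge p'\inf_V(1-H_{t+T})$, we obtain $\liminf H_t(y^*)\ge0.9$. In the same way, $P_{y'}(E^c)>0$ for some $y'$ implies $\limsup H_t(y^*)\le0.1$. Both cannot hold, so all the $P_y$ and $P_\pi$ agree on tail events.

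By reverse martingale convergence, the total variation distance in the proposition decreases to zero for each $y$. It is continuous in $y$, so Dini's theorem gives uniformity on compact sets. ∎

In particular, the stationary winner law is unique. Letting $t^*\to\infty$ in Proposition 6 also gives

$$P_\pi(\text{some neuron wins fewer than }T^\rho\text{ times in }T\text{ consecutive steps})\le CT^{-\zeta}.\tag{S4}$$

Every neuron therefore occurs infinitely often in the stationary past, and $\mathcal R$ is well defined.

### B.3 Passage to Large Input Dimension

**Proposition 8.** *There are $C,c_0>0$ such that, if $C\log n\le N\le e^{c_0n}$, the last $L$ winning sets of the network converge in law to those of the stationary Gaussian chain, for every fixed $L$.*

*Proof.* For the current weights and the next pattern $x$, set

$$b_i=\frac{F_i\cdot w_i}{\sqrt{nf(1-f)}},\qquad u_i=\frac{F_i\cdot\bar x}{\sqrt{nf(1-f)}},\qquad v_i=\frac{(F_i\odot w_i)\cdot\bar x}{\sqrt{nf\kappa}}.$$

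Expanding the score gives the identity

$$W_i\cdot x=s^2fn+s\sigma\sqrt{nf(1-f)}\,(b_i+u_i+\lambda v_i).$$

The vector $b$ obeys (2) exactly. Define $Q(t)$ by (2), starting from $Q(0)=I$. If $\alpha_{it'}$ is the coefficient of $\bar x_{t'}$ in $w_i$, then

$$Q_{ij}=\kappa^{-1}\sum_{t'}\alpha_{it'}\alpha_{jt'}+\mathbf 1_{i=j}\,q^{2N_i}.$$

*Initial weights.* Fix a small $\delta>0$ and an integer $r$ with $q^r\le\delta$. During any bounded number of steps,

$$W_i\cdot x/n=fs\big(s+q^{N_i}(\tfrac12-s)\big)+o_P(1).$$

Neurons with fewer wins thus outrank those with more, and the win counts stay within one of each other. With probability $1-o(1)$, at time $t_0=rm$ every neuron has $N_i\ge r$ and $0\le b_i\le C\sqrt n$.

*Tightness.* For $t\ge t_0$, let $G_t$ be the event that this last conclusion holds and that the quantities

$$\langle F_i,F_j\rangle-f^2\ \ (i\ne j),\qquad \langle F_i\odot F_j,\bar x_{t'}\rangle,\qquad \langle F_i\odot\bar x_{t'},F_j\odot\bar x_{t''}\rangle-\mathbf 1_{t'=t''}\langle F_i,F_j\rangle\tag{S5}$$

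have magnitude at most $\delta$ for all $i,j$ and all $t',t''\le t$. Hoeffding's inequality applies to each of them, since $\bar x\odot\bar x$ is affine in $x$. It gives $P(G_N^c)\le o(1)+CN^2e^{-\delta^2n/C}$, which is $o(1)$ for small $c_0$.

On $G_t$, expand each $w_i$ as a convex combination. The centred vectors defining $(u,v)$ have Gram matrix within $C\delta$ of $I\oplus\Sigma(Q(t))$, and $|b_i|\le C\delta\sqrt n$. For small $\delta$, Lemma 5(ii) applied to $u+\lambda v$ gives hypothesis (b) of Proposition 6.

Given the past, $u_i$ is a centred and rescaled hypergeometric variable with variance $n/(n-1)$. Bernstein's inequality gives (a) for small $c_0$. Hypothesis (c) holds at time $t_0$ with $D=C\sqrt n$.

Proposition 6 now has two consequences at time $N-L'$, for every fixed $L'$. First, $(b,Q)$ is tight as $n\to\infty$, with compact sets that do not depend on $L'$. Second, the error in the Gram matrix is $o_P(1)$. Indeed, with probability at least $1-CT^{-\zeta}-o(1)$, each $w_i$ puts all but $q^{T^\rho}$ of its coefficient mass on the last $T$ patterns. For fixed $T$, the corresponding quantities (S5) tend to zero in probability. We then let $T\to\infty$.

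*Convergence.* Pass to a subsequence on which the state at time $N-L'$ converges in law. By Lemma 5(i), the conditional law of $(u,v)$ at each later step approaches that of the Gaussian chain. The update is continuous except at ties, which have limiting probability zero. By induction, the last $L'$ steps converge to the Gaussian chain started from the limiting state. Letting $L'\to\infty$ and using Proposition 7 identifies the law of the last $L$ winning sets. ∎

**Proof of Theorem 1.** Take any admissible sequence $N=N(n)$, and fix $r$ and $\delta>0$. By (S4) and Proposition 8, we can choose $L\ge a$ and couple the network to a stationary history so that, with probability at least $1-\delta-o(1)$, their last $L$ winning sets agree and include each neuron at least $r$ times.

Consider the masks, the last $L$ patterns and the pseudo-memory at a uniformly random visible coordinate. By Hoeffding's inequality, their joint empirical law converges in probability to that of independent Bernoulli variables.

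Let $y$ be the cue for the memory of age $a$, and let $\alpha_i=\epsilon z_i^aq^{R_{ia}}$. Then

$$W_i\cdot y/n=fcs\big(s+(1-s)\alpha_i\big)+O(q^r)+o_P(1).$$

We have $\alpha_i\ge\epsilon q^{a-1}$ on $z^a$ and $\alpha_i=0$ elsewhere. For large $r$, the cue therefore selects exactly $z^a$, outside a further event of probability $o(1)$.

Apply Lemma 4(ii) with $\eta=Kq^r$. Its condition on zeros holds because weights on existing connections are positive, and because $Y_S>0$ almost surely unless $\phi$ vanishes on $S$. The accuracy is $s+\Gamma_a+O(q^{\nu r})+o_P(1)$.

For the pseudo-memory, apply the lemma to each of the finitely many sets $S$, with $\xi$ independent of $Y_S$. Its accuracy is $s+O(q^{\nu r})+o_P(1)$, whichever set is selected. Take expectations and let $n\to\infty$, then $r\to\infty$ and $\delta\to0$. ∎

### B.4 Retention of Old Memories

**Proposition 9.** *Suppose $1-(1-f)^K>s$. If no neuron of $z^a$ occurs at a smaller age, then $\Gamma_a\ge1/C$, uniformly in $a$ and the history.*

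*Proof.* Let $Y=Y_{z^a}$ and $h=h_Y$. By Lemma 4(i), $Y$ has no positive atoms. Hence $P(Y>\theta)=s$ and $P(0<Y\le\theta)=1-(1-f)^K-s$. The same lemma gives a uniform bound $\theta\ge\theta_0>0$.

Put $I_j=\mathbb E[h(Y)\mid\phi,\xi_j=1]-\mathbb E[h(Y)\mid\phi,\xi_j=0]$, so that $\Gamma_a=(1-s)\mathbb EI_a$. By assumption, $\beta_a\ge\beta_j$ for all $j$. As usual for threshold functions, this implies $I_a\ge I_j$: the difference is the change in the mean of $h(Y)$ when $(\xi_a,\xi_j)$ goes from $(0,1)$ to $(1,0)$. Therefore

$$\mathrm{Cov}(h(Y),Y\mid\phi)=\sigma^2\sum_j\beta_jI_j\le\sigma^2KI_a.$$

Writing the covariance in terms of two independent copies bounds it below by

$$\tfrac{\theta_0}2\,P(Y>\theta\mid\phi)\,P(Y\le\theta_0/2\mid\phi).$$

Choose $r$ with $Kq^r\le\theta_0/2$. The last probability is at least $(1-s)^{Kr}$, since it suffices that the $r$ most recent bits of each neuron in $z^a$ vanish. Averaging over $\phi$ gives $\Gamma_a\ge\theta_0(1-s)^{Kr}/(2K)$. ∎

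**Proof of Theorem 2.** If $1-(1-f)^K\le s$, then $h_Y(Y)$ depends only on whether $Y>0$. This is almost surely determined by $\phi$, so $\Gamma_a=0$.

In the other case, the upper bound follows from (S1) and (S4) with $T=a-1$. For the lower bound, let $y=C\sqrt{\log(2a)}$ with $C$ large, and fix a set $S$ of $K$ neurons. Consider three successive events for the stationary chain.

1. Just before the target is stored, all $|b_i|\le y$. This has probability at least $1/2$.
2. At the storing step, $u_i\in[-7y/\epsilon,-6y/\epsilon)$ and $\lambda v_i\in[12y/\epsilon,13y/\epsilon]$ for $i\in S$, while $|u_j|,|\lambda v_j|\le y$ for $j\notin S$. The eigenvalues of $\Sigma(Q)$ lie in $[1-f,m]$, so this has conditional probability at least $e^{-C'y^2}$.
3. During the next $a-1$ steps, all $|u_i|,|\lambda v_i|\le y$. A union bound gives conditional probability at least $1/2$.

At the storing step, scores are at least $4y$ on $S$ and at most $3y$ elsewhere. So $S$ wins, and afterwards $b_i<-5y$ on $S$. From then on, the scores on $S$ are below $-3y$, and the other $m-K\ge K$ scores are at least $-3y$. No member of $S$ wins again before the test.

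Proposition 9 and $\Gamma_a\ge0$ now give $\mathcal R(a)\ge e^{-C'y^2}/C''$, which is the required power of $a$. ∎

## C The 1-winner MHN

In this section, constants do not depend on $m$, $a$ or $N$. Put

$$\delta=(\ell^9/n)^{1/8},\qquad\chi=\sqrt{\ell/n},\qquad\eta=\delta/\sqrt\ell.$$

We may assume that $\delta$ is small, since otherwise the error bound in Theorem 3 is trivial.

### C.1 Winning Probabilities

We need probabilities of order $1/m$ with small *relative* error. We use Lindeberg replacement with a smoothed maximum [S5, S6]. The error is relative because the derivatives of a softmax weight are bounded by multiples of the weight itself.

**Lemma 10.** *Let $2\le d\le m$, and let $w_1,\dots,w_d\in[-B,B]^n$ have zero sum. Suppose $|\langle w_i,w_j\rangle-\sigma_i^2\mathbf 1_{i=j}|\le B'\chi$, with $\sigma_i\in[1/B,B]$. Put $X_i=n^{-1/2}w_i\cdot\bar x$ and $D(X)=X_1-\max_{j>1}X_j$. If $\delta$ is small in terms of $s,B,B'$, then for $|t|\le\eta$:*

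*(i) $P(D(X)>t)\ge e^{-C_1\ell}$, where $C_1$ depends only on $B$;*

*(ii) if the $\sigma_i$ are equal, $P(D(X)>t)=(1+O(\delta))/d$.*

*Proof.* Fix a constant $A\ge2$, let $\beta=4(A+1)\ell/\eta$, and for real $t'$ set

$$\psi(X)=\Big(1+\sum_{j>1}e^{\beta(X_j-X_1+t')}\Big)^{-1}.$$

Then

$$\mathbf 1_{D>t'+\eta/4}-e^{-A\ell}\le\psi\le\mathbf 1_{D>t'-\eta/4}+e^{-A\ell}.$$

Softmax weights $p_i$ satisfy $\partial_jp_i=\beta p_i(\mathbf 1_{i=j}-p_j)$. It follows that the absolute values of all partial derivatives of $\psi$ of order $r\le3$ sum to at most $C\beta^r\psi$. Also, $\psi(X+y)\le e^{2\beta\|y\|_\infty}\psi(X)$.

Define $X'$ using the vector $x'$ of SI A.3. Replace the entries of $\bar x'$ one at a time by standard normal variables. At each replacement, expand $\psi$ around the sum $H$ of the other terms. The expected terms through second order agree, and equal $(1+O(\beta^2/n))\psi(H)$. The expected remainders are $O(\beta^3n^{-3/2})\psi(H)$. Together, the $n$ replacements change $\log\mathbb E\psi$ by $O(\beta^3/\sqrt n)=O(\delta)$.

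Next, interpolate the covariance linearly to that of independent $G_i\sim\mathcal N(0,\sigma_i^2)$. Gaussian integration by parts bounds the derivative of $\mathbb E\psi$ by $C\beta^2\chi\,\mathbb E\psi$, and $\beta^2\chi=O(\delta)$. Thus $\mathbb E\psi(X')=(1+O(\delta))\mathbb E\psi(G)$.

By Hoeffding's inequality and (S2), outside an event of probability $e^{-A\ell}$ we have $\|X-X'\|_\infty\le C\ell^{3/4}n^{-1/4}\le\eta/4$. Consequently,

$$(1-C\delta)P(D(G)>t+\eta)-Ce^{-A\ell}\le P(D(X)>t)\le(1+C\delta)P(D(G)>t-\eta)+Ce^{-A\ell}.$$

For (i), require $G_1>4B\sqrt\ell$ and $G_j\le3B\sqrt\ell$ for all $j>1$. This has probability at least $e^{-C(B)\ell}$. Take $A>C(B)+1$.

For (ii), symmetry gives $P(D(G)>0)=1/d$. Shifting $G_1$ by at most $2\eta$ changes its density by a factor $1+O(\delta)$ on $|G_1|\le C\sqrt\ell$. For large $C$, the remaining mass is $O(e^{-2\ell})=O(\delta/d)$. ∎

Fix $B$, depending only on $s$ and $\epsilon$, large enough for the applications below. Put $T=\lceil e^{(C_1+4)\ell}\rceil$, and let $r_0$ be the least positive integer with $q^{r_0}\le1/n$. Call a time *balanced* if, given the past, every neuron wins the next pattern with probability $(1+O(\delta))/m$.

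**Proposition 11.** *Let $N\ge Cm^2\ell$. With probability $1-O(1/n)$, every neuron wins at least $r_0$ of the last $\min(N,3T)$ patterns, and the following times are balanced: all of $[Cm^2\ell,N]$ if $N\le3T$, and all of $[N-T,N]$ if $N>3T$.*

*Proof.* Neurons are ranked by $b_i+X_i$, where now

$$X_i=n^{-1/2}w_i\cdot\bar x,\qquad b_i=(s/\sigma)\sqrt n\,q^{N_i}\langle\mathbf 1,\bar M_i\rangle.$$

*Short runs.* Suppose $N\le3T$. By Hoeffding's inequality, with probability $1-O(1/n)$ we have, uniformly in the indices,

$$\langle\bar x_t,\bar x_{t'}\rangle=O(\chi)\ \ (t\ne t'),\qquad\langle\mathbf 1,\bar M_i\rangle=(\tfrac12-s)/\sigma+O(\chi).$$

Argue up to the first failure of these bounds. Let $r=\min_iN_i$, and suppose $r<r_0$. The $b_i$ of neurons with $r$ wins exceed all others by at least $q^r\sqrt n/C$.

If $q^r\ge C'\chi$ with $C'$ large, this gap exceeds $2\max_i|X_i|$ with conditional probability at least $1/2$. Otherwise, the centred $w_i$ have Gram matrix $\kappa I+O(\chi)$ entrywise, because distinct neurons share no patterns. Lemma 10(ii) then shows that the neuron with the largest $b_i$ wins with probability at least $1/(2m)$.

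In both cases, $\sum_i\min(N_i,r_0)$ increases with conditional probability at least $1/(2m)$. It reaches $mr_0$ within $Cm^2\ell$ steps, except with probability $O(1/n)$. From then on $b_i=O(n^{-1/2})=o(\eta)$, and Lemma 10(ii) shows that every time is balanced.

*Long runs.* If $N>3T$, the definition of $\ell$ forces $\epsilon>s$. Apply the short-run argument to the first $T$ steps. With probability $1-O(1/n)$, all neurons have at least $r_0$ wins by time $t_0=N-2T$. Their $b_i$ are then $O(n^{-1/2})$ forever. Each $W_i$ also has at least $k$ entries of size at least $\epsilon$, so at all later times

$$\langle w_i,w_i\rangle\ge s(\epsilon-s)^2/\sigma^2.$$

Condition on the state at $t_0$. With probability $1-O(1/n)$, the next $2T$ standardized patterns have inner products $O(\chi)$ with one another and with every $w_i(t_0)$. Again argue up to the first failure.

Call a neuron *renewed* once it has won $r_0$ of these patterns. After centring, any one unrenewed neuron, together with all renewed ones, satisfies the hypotheses of Lemma 10. It beats all renewed neurons with probability at least $e^{-C_1\ell}$, and in that case some unrenewed neuron wins. At most $mr_0$ such wins are needed. All neurons are therefore renewed by time $N-T$, except with probability $O(1/n)$. Lemma 10(ii) applies from then on. ∎

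### C.2 The Decay Equation

**Proof of Theorem 3.** If $\epsilon=1$, let $r=1$. Otherwise let $r=\lceil\log(1/\delta)/C'\rceil$, with $C'$ large enough that $q^{r-1}\ge\delta$ and $2^rr^2\le1/\delta$. Then $r\le r_0$.

*Number of overwrites.* Let $R$ count the later wins of the neuron that stored the target, and let $R'\sim\mathrm{Binomial}(a-1,1/m)$. At balanced times, couple this neuron's wins with independent $\mathrm{Bernoulli}(1/m)$ trials, stopping at their $r$th success. Each step disagrees with probability $O(\delta/m)$, and the expected number of steps is at most $rm$. By Proposition 11,

$$d_{TV}\big(\min(R,r),\min(R',r)\big)=O(r\delta),$$

unless $N>3T$ and $a>T$. In that case the last $T$ steps alone give $R,R'\ge r$ with probability $1-O(1/n)$, so the same bound holds.

*Retrieval.* Consider the last $\min(N,3T)$ patterns, the target and the pseudo-memory. Apply Hoeffding's inequality successively to any $r+1$ distinct members of this collection, and take a union bound. With probability $1-O(1/n)$, all the joint empirical laws of their bits are within

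$$C2^rr^{3/2}\chi\le\delta$$

of product $\mathrm{Bernoulli}(s)$ law in total variation. With the same probability, the target's cue $y$ satisfies

$$W_i\cdot y/n=cs\big(s+(1-s)\alpha_i\big)+O(\chi)\quad\text{for all }i,$$

where $\alpha_i=\epsilon q^R$ for the storing neuron and $\alpha_i=0$ for the others.

If $R<r$, then $\epsilon q^R\ge\epsilon\delta\gg\chi$, so the cue selects the storing neuron. By Lemma 4(ii), the accuracy is $s+g_R+O(\delta+q^{\nu r})$.

If $R\ge r$, the target is not among the $r$ most recent patterns of any neuron. Its accuracy is then $s+O(\delta+q^{\nu r})$, whichever neuron is selected. The same holds for the pseudo-memory.

For $\epsilon=1$, these estimates hold directly with error $O(\delta)$, because the output is a stored pattern. Combining them with (S1) when $\epsilon<1$, we obtain in all cases

$$|\mathrm{RD}_N(a)-\mathbb E g_{R'}|\le C(r\delta+q^{\nu r}).$$

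This is at most a constant times a positive power of $\delta$, and it is $O(\delta)$ when $\epsilon=1$. Since $\mathbb Eg_{R'}=\mathcal R_1(a)$, the error bound follows.

*Decay rates.* If $\epsilon\ge1/2$, then $Z\ge\epsilon$ when $\xi_0=1$, and $Z<\epsilon$ almost surely when $\xi_0=0$. Hence $h_Z(Z)=\xi_0$, so $g_0=1-s$ and all other $g_r$ vanish.

Let $\epsilon<1/2$. Define $\Phi(y)=(y-\epsilon\mathbf 1_{y>1/2})/q$, which maps $[0,1]$ into itself. Iterating it expands every point of $[0,1]$ as $\sum_j\epsilon q^jd_j$ with binary digits $d_j$. Thus $Z$ has full support on $[0,1]$. It has no atoms by Lemma 4(i), so its threshold $\theta$ lies in $(0,1)$.

For small $\theta_0>0$, the interval $[\theta_0,1-\theta_0]$ contains $\theta$ and is mapped into itself by $\Phi$. With probability at least $s^j$, the bits $\xi_0,\dots,\xi_{j-1}$ equal the first $j$ digits of $\theta$. On this event,

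$$Z>\theta\iff\epsilon\xi_j+qZ'>\Phi^j(\theta),$$

where $Z'$ is a copy of $Z$ independent of $\xi_0,\dots,\xi_j$. The outcome equals $\xi_j$ whenever $|Z'-\Phi^j(\theta)|<\epsilon\theta_0$. By full support and compactness, this has probability bounded below uniformly in $j$. Therefore $g_j\ge s^j/C$.

Together with (S1) and the identity $\mathbb E y^{R'}=(1-(1-y)/m)^{a-1}$, this gives both bounds on $\mathcal R_1$. ∎

### C.3 Failure of Equation (1) for Very Large Hidden Layers

Take $\epsilon=f=K=c=a=1$, $m=\lceil e^{\sqrt n}\rceil$ and $N>m$. By Hoeffding's inequality, except with exponentially small probability, unused neurons outrank used ones throughout the first $m$ steps. Every neuron then holds a pattern, and the newest pattern is retrieved perfectly.

A pseudo-memory's overlap with each stored pattern is hypergeometric, with mean $sk$ and variance $k^2(1-s)^2/(n-1)$. Bernstein's inequality and a union bound give

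$$\mathrm{RD}_N(1)\ge1-s-(1-s+o(1))\sqrt{2\log m/n}.$$

Since $1-s<\sqrt{1-s}$, this exceeds the main term of (1) by at least a constant times $n^{-1/4}$. The error allowed in (1) is only $O(n^{-1/2}\log n)$.

## Supplementary References

[S1] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[S2] V. A. Vatutin and V. G. Mikhailov. Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory Probab. Appl.* 27, 1983.

[S3] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed., Theorem 2.3.6. Springer, 1998.

[S4] M. Hairer, J. C. Mattingly and M. Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probab. Theory Related Fields* 149, 2011.

[S5] S. Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.

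[S6] V. Chernozhukov, D. Chetverikov and K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41, 2013.
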